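# A Constant-Factor Approximation for β-Interpretable k-Center Clustering at Every Fixed β

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering is β-interpretable if, in every cluster, one value of the features of interest accounts for at least a β fraction of the nodes. Saisubramanian, Galhotra and Zilberstein introduced the k-center problem under this constraint and gave a 2-approximation for β = 1. For β < 1, their analysis covers only one step of a heuristic, under an assumption about the optimal solution. We give a deterministic polynomial-time algorithm with approximation ratio $O(\min\{1/(1-\beta),|F|\})$, where $F$ is the set of feature values. The ratio is therefore constant for every fixed β, with any number of clusters and feature values. The algorithm uses at most $k$ clusters and does not violate the constraint. If $(1+\varepsilon)k$ clusters are allowed, it has ratio $O(1/\varepsilon)$, independently of β and $|F|$.

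## 1 Introduction

Clusters used in decision support are easier to act on when each can be described by a single feature value. Saisubramanian, Galhotra and Zilberstein [15] made this requirement precise. A user names the feature values of interest (FoI) and a threshold β, and every cluster must contain a value held by at least a β fraction of its nodes. The goal is the smallest k-center objective among such clusterings.

Suppose, as in the running example of [15], that districts are clustered for sanitation planning, and let β = 0.8. Four districts with the same level of sanitation can share a cluster with one district of another level, but three cannot share with any. Thus the room in a cluster is created by its own members, and it comes in whole units. Also, merging two acceptable clusters may give an unacceptable one.

Two guarantees are proved in [15]. For β = 1, they obtain ratio 2 by trying every division of the $k$ clusters among the feature values. For general β, they give a local improvement heuristic and bound the loss in one merging step by 10 times the optimum, provided that a certain pair of nodes lies in one optimal cluster. This does not bound the cost of the final output. To our knowledge, no polynomial-time constant-factor approximation was known for any fixed $0<\beta<1$.

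We give such an approximation for every β. It rests on two ideas. First, two nearby clusters with the same majority value can be merged, and the cluster saved pays for the room lost by rounding to whole units. Second, in a large connected region, enough room is unused by outside nodes that the region can pass rounding errors on to its neighbors.

Our contributions are: (i) a polynomial-time $(384\lceil 1/(1-\beta)\rceil+622)$-approximation for every β < 1 (Section 3); (ii) two guarantees that do not depend on β, namely ratio $12|F|-8$ with $k$ clusters and ratio $O(1/\varepsilon)$ with $(1+\varepsilon)k$ clusters (Section 4); and (iii) an example showing that the order $1/(1-\beta)$ is tight for our relaxation (Section 4).

## 2 Problem Formulation

Let $V$ be a set of $n$ nodes with a metric $d$. Distinct nodes may be at distance zero. Each node $v$ has a value $\Psi(v)$ in the set $F$ of FoI. A set of nodes is *pure* if all its nodes have the same value. The *classes* of a set are its maximal pure subsets.

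**Quantifying Interpretability:** We use the notion of [15], with a rational threshold $\beta\in(0,1]$.

**Definition 1.** A cluster $C$ is β-interpretable if it has a class of size at least $\beta|C|$. A partition is β-interpretable if all its clusters are.

Put
$$\lambda=\frac{1-\beta}{\beta},\qquad u(w)=\lfloor\lambda w\rfloor .$$
A cluster is β-interpretable exactly when it consists of a pure set of $w\ge1$ *hosts* and at most $u(w)$ further nodes, its *guests*. The function $u$ is nondecreasing and superadditive: $u(w)+u(w')\le u(w+w')$.

**Problem Statement:** Given $k$ and β, find a β-interpretable partition $\mathcal C$ of $V$ into at most $k$ clusters that minimizes
$$o_{kC}(\mathcal C)=\max_{C\in\mathcal C}\ \min_{c\in V}\ \max_{v\in C}d(c,v).$$
Each node is thus measured against the center of its own cluster. We denote the optimum by $OPT_\beta$.

All our guarantees remain true if a center must belong to its cluster. They also remain true if exactly $k\le n$ clusters are required: one can repeatedly split off, as a singleton, either a guest or a non-center node of a pure cluster.

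Following [11], we work with a candidate radius $r$. Join two nodes if their distance is at most $r$, and let $h$ be the shortest-path distance in this unweighted graph on $V$. Then $d\le rh$ wherever $h$ is finite. Write $B(c,j)=\{v\in V:h(c,v)\le j\}$. From now on, distances refer to $h$ unless $d$ is named.

**Definition 2.** A *unit clustering* of $P\subseteq V$ is a β-interpretable partition of $P$ in which each cluster lies in $B(c,1)$ for some center $c\in V$. The least number of clusters in a unit clustering of $P$ is $\kappa(P)$.

Singletons form a unit clustering, so $\kappa(P)$ is finite. If $r=OPT_\beta$, then $\kappa(V)\le k$.

### 2.1 Achievable interpretability

For $Q\subseteq V$, let $w_1\ge w_2\ge\cdots$ be the sizes of its classes, followed by zeros. Let $W_Q$ and $U_Q$ be the continuous functions on $[0,\infty)$ that vanish at $0$ and have slopes $w_j$ and $u(w_j)$, respectively, on $[j-1,j]$. Put $\Phi_Q=W_Q+U_Q$. All three functions are concave, nondecreasing and eventually constant. For an integer $t$, the $t$ largest classes provide $W_Q(t)$ hosts and room for $U_Q(t)$ guests.

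**Lemma 3.** (a) Let $\mathcal G$ be a family of disjoint pure subsets of $Q$, with weights $t_G\in[0,1]$ of total at most $t$. Then
$$\sum_{G}t_G|G|\le W_Q(t),\qquad \sum_G t_G\,u(|G|)\le U_Q(t).$$
(b) For an integer $t$, the set $Q$ has a β-interpretable partition into at most $t$ clusters if and only if $\Phi_Q(t)\ge|Q|$. Such a partition can be found in polynomial time.

*Proof.* (a) For a class $Q_f$, put $t_f=\min\{1,\sum_{G\subseteq Q_f}t_G\}$. Then $\sum_{G\subseteq Q_f}t_Gu(|G|)\le t_fu(|Q_f|)$, by monotonicity if $t_f<1$ and by superadditivity if $t_f=1$. The $t_f$ lie in $[0,1]$ and total at most $t$, so $\sum_f t_fu(|Q_f|)\le U_Q(t)$. The same argument applies to $W_Q$.

(b) For necessity, apply (a) to the host sets with weight 1. For sufficiency, take the $t$ largest classes as host sets, as in [15, Section 2.1], and distribute the other nodes as guests. ∎

## 3 Solution Approach

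For each candidate radius, Algorithm 1 builds at most $\kappa(V)$ interpretable clusters of bounded radius. It first splits the instance into independent *pieces*. In each piece it solves a linear program, collects the nodes into pure *groups*, and collects the groups into large *cells*. It then gives each cell an integer number of clusters, whose host sets are the largest classes of that cell. The parameters are
$$\ell=\lceil 1/(1-\beta)\rceil,\qquad T=24\ell+37 .$$
Only Lemma 9 uses this value of $\ell$. The other lemmas hold for every integer $\ell\ge1$.

**Algorithm 1** (β-interpretable k-center, β < 1)

```
1  for each r in {d(v,v') : v,v' in V}, in increasing order:
2      (clusters, pieces) <- peel_remote
3      for each piece P:
4          choose a maximal set of seeds in P, pairwise more than 2T apart
5          if there is only one seed:
6              add a partition of P into the fewest clusters (Lemma 3(b))
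7          else:
8              solve_relaxation; form_groups; form_cells; round_budgets
9              add the clusters produced by assign_guests
10     if there are at most k clusters: return them
11 report that no solution exists
```

**Theorem 4.** Let $0<\beta<1$. Algorithm 1 is deterministic and runs in time polynomial in the input length, with $k$, $F$ and β part of the input. If a β-interpretable partition into at most $k$ clusters exists, it returns one with
$$o_{kC}(\mathcal C)\le\Big(384\Big\lceil\frac1{1-\beta}\Big\rceil+622\Big)\,OPT_\beta .$$
Any host of a cluster can serve as its center. If no such partition exists, the algorithm reports this.

We describe the subroutines and then prove the theorem.

**`peel_remote`.** This subroutine removes the nodes that are far from any possible impure cluster. Call $c\in V$ *rich* if $B(c,1)$ has a class of size $w$ with $u(w)\ge1$. Call a node *remote* if no rich node is within distance 3 of it. Choose a maximal set $N$ of remote nodes in which any two nodes of the same value are at distance at least 3. Let $V_0$ consist of all nodes within distance 2 of a member of $N$ with the same value. Split $V_0$ into $|N|$ pure clusters of radius at most 2 around the members of $N$.

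Link two nodes of $V\setminus V_0$ if their distance is at most 2. The *pieces* are the connected components under these links.

**Lemma 5.** (a) $|N|+\sum_P\kappa(P)\le\kappa(V)$, where the sum is over the pieces.
(b) Each node of a piece $P$ is within distance 3 of a rich node $c$ with $B(c,1)\subseteq P$.

*Proof.* Every node of $V_0$ is at distance at least 2 from every rich node. So $B(c,1)$ avoids $V_0$ whenever $c$ is rich.

(a) Take a unit clustering of $V$. An impure cluster has a guest, so its center is rich and the cluster avoids $V_0$. A cluster containing a member of $N$ is therefore pure. It lies in $V_0$ and contains no other member of $N$. Discard these $|N|$ clusters, and delete $V_0$ from the others. Only pure clusters change, so the nonempty remainders are β-interpretable. Each has diameter at most 2 and hence lies in one piece.

(b) By the maximality of $N$, all remote nodes are in $V_0$. So $v\in P$ is within distance 3 of a rich node $c$. The ball $B(c,1)$ avoids $V_0$, has diameter at most 2, and contains a node within distance 2 of $v$. It therefore lies in $P$. ∎

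**`solve_relaxation`.** Fix a piece $P$. For a pair $e=(c,f)\in V\times F$, let $S(e)$ be the set of nodes of value $f$ in $P\cap B(c,1)$. We consider only pairs with $S(e)\ne\emptyset$.

Scan the sets $S(e)$ from largest to smallest, and keep each set that is disjoint from those already kept. The kept sets, together with a singleton for each remaining node, are the *atoms*. They partition $P$ into pure sets of diameter at most 2. For each pair $e$, fix a kept set $A(e)$ with
$$A(e)\cap S(e)\neq\emptyset,\qquad |A(e)|\ge|S(e)| .$$
The scanning order guarantees that one exists.

The linear program has nonnegative variables $x_e,y_e$ for each pair, $z_v$ for each $v\in P$, and a flow $\varphi_{vv'}$ for all $v,v'\in P$ with $h(v,v')\le8$. For an atom $A$, write $a_A=\sum_{e:A(e)=A}x_e$. We minimize $\sum_e(x_e+y_e)$ subject to the following constraints, for every atom $A$ and every $v\in A$:

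$$\sum_{e=(c,f):\ h(c,v)\le1}(x_e+y_e)\ \ge\ 1,\tag{1}$$
$$\sum_{e=(c,\Psi(v)):\ h(c,v)\le5}y_e\ \ge\ 2z_v,\tag{2}$$
$$a_A+z_v+\sum_{v'}\varphi_{vv'}\ =\ 1,\tag{3}$$
$$\sum_{v'}\varphi_{v'v}\ \le\ a_A\frac{u(|A|)}{|A|}+\lambda z_v.\tag{4}$$

The $x$-variables describe clusters that are far from all others with the same host value. Their hosts form an atom, and their room is counted exactly. The $y$-variables describe the remaining clusters, whose hosts are marked by $z$. Their room is counted without rounding down, and in exchange (2) requires each such host to have two of these clusters nearby. The flow sends guests to hosts.

Let $L(P)$ be the optimal value, and fix an optimal solution.

**Lemma 6.** The linear program is feasible, and $L(P)\le\kappa(P)$.

Appendix A.1 contains the proof.

**`form_groups`.** While some atom is ungrouped, choose an ungrouped node $p$ with the largest $z_p$. Form a group $G$ as the union of all ungrouped atoms of value $\Psi(p)$ that meet $B(p,10)$. Call $p$ the *leader* of $G$, and put
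$$z_G=z_p,\qquad a_G=\sum_{A\subseteq G}a_A,\qquad t_G=\min\{1,a_G+z_G\}.$$
The group is pure, it lies in $B(p,12)$, and $z_v\le z_G\le 1$ for all $v\in G$. Leaders of the same value are more than 10 apart.

We charge the objective to the groups. Charge $x_e$ to the group containing $A(e)$. For $e=(c,f)$, at most one leader of value $f$ lies in $B(c,5)$. Charge $y_e$ to that leader's group if there is one, and otherwise to the group containing $A(e)$. In every case, the leader of the charged group is within distance 13 of $c$. Let $\mu_G$ be the total charge of $G$, so that $\sum_G\mu_G=L(P)$.

**Lemma 7.** For every group $G$:

- (a) $\mu_G\ge t_G+z_G$;
- (b) the nodes of $G$ send at least $(1-t_G)|G|$ units of flow;
- (c) the nodes of $G$ receive at most $t_Gu(|G|)+z_G$ units of flow.

Appendix A.2 contains the proof. Its point is that the excess flow $z_G$ in (c) is matched by spare budget in (a).

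**`form_cells`.** Let the seeds be $s_1,\dots,s_g$, with $g\ge2$. Every node of $P$ is within distance $2T$ of a seed. Since $P$ is connected by links of length at most 2, joining seeds at distance at most $4T+2$ gives a connected graph.

The vertices of any tree can be ordered so that consecutive ones are at tree distance at most 3 [16]. (In a depth-first traversal, list vertices of even depth on entry and those of odd depth on exit.) Applying this to a spanning tree, we number the seeds so that
$$h(s_i,s_{i+1})\le12T+6 .$$

Assign each group to a seed nearest to its leader. The *cell* $Q_i$ is the union of the groups assigned to $s_i$, so $Q_i\subseteq B(s_i,2T+12)$. Write $W_i,U_i,\Phi_i$ for the functions of Section 2.1 with $Q=Q_i$.

By Lemma 7(c), we can delete $\delta_G\le z_G$ units of the flow received by each group $G$ so that at most $t_Gu(|G|)$ units remain. Let $\tau_i$ be the amount of deleted flow that was sent from $Q_i$. The *budget* of the cell is
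$$m_i=\tau_i+\sum_{G\subseteq Q_i}(\mu_G-\delta_G).$$
Thus the receiver pays the sender one unit of budget per unit of deleted flow, and $\sum_im_i=L(P)$.

For $i\ne j$, let $\psi_{ij}$ be the remaining flow from $Q_i$ to $Q_j$. Put
$$\mathrm{in}_i=\sum_{j\ne i}\psi_{ji},\qquad \mathrm{out}_i=\sum_{j\ne i}\psi_{ij}.$$
If $\psi_{ij}>0$, then $h(s_i,s_j)\le2(2T+12)+8\le12T+6$.

**Lemma 8.** For every cell:

- (a) $|Q_i|+\mathrm{in}_i-\mathrm{out}_i\le\Phi_i(m_i)$;
- (b) $m_i\ge4\ell$ and $\mathrm{in}_i\le U_i(m_i-4\ell)$;
- (c) $\mathrm{in}_i\le U_i(\infty)-2\ell$.

Appendix A.3 contains the proof. Parts (b) and (c) say that every cell has a reserve of room that other cells do not use.

**`round_budgets`.** A *plan* consists of integers $k_i\ge0$ and flows $\psi_{ij}\ge0$ between distinct cells, positive only when $h(s_i,s_j)\le12T+6$, such that for every $i$
$$|Q_i|+\mathrm{in}_i-\mathrm{out}_i\le\Phi_i(k_i),\qquad \mathrm{in}_i\le U_i(k_i).\tag{5}$$

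Increase $m_g$ until the budgets total $\lceil L(P)\rceil$. This preserves Lemma 8. Let $M_i=m_1+\dots+m_i$ for $0\le i\le g$. Choose $K_i\in\{\lfloor M_i\rfloor,\lceil M_i\rceil\}$ so as to maximize
$$\sum_{i=1}^g\Phi_i(k_i),\qquad\text{where } k_i=K_i-K_{i-1}.$$
Every choice has $k_i>m_i-2\ge2$ and $\sum_ik_i=\lceil L(P)\rceil$. A dynamic program with two states per index finds the best one.

**Lemma 9.** If $\ell\ge1/(1-\beta)$, then in polynomial time one can add flow between consecutive cells so that these $k_i$ and the resulting flows form a plan.

Appendix A.4 contains the construction and its proof.

**`assign_guests`.** Given a plan, take the $k_i$ largest classes of each cell $Q_i$ as host sets, or all its classes if there are fewer. The other nodes are guests. Use a maximum flow to assign them to host sets, giving a set of size $w$ at most $u(w)$ guests. A guest from $Q_i$ may join a host set of $Q_j$ if $h(s_i,s_j)\le12T+6$.

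**Lemma 10.** All guests can be assigned. The result is a β-interpretable partition of $P$ into at most $\sum_ik_i$ clusters, in which every node is within distance $16T+30$ of every host of its cluster.

*Proof.* Cell $i$ has $|Q_i|-W_i(k_i)$ guests and room for $U_i(k_i)$. Put $\psi_{ii}=U_i(k_i)-\mathrm{in}_i$, which is nonnegative by (5). Column $i$ of the matrix $\psi$ then sums to $U_i(k_i)$. By (5), row $i$ sums to at least $|Q_i|-W_i(k_i)$. Scaling down the rows gives a fractional assignment of all guests, and integrality of maximum flow gives an integral one. The distance from a node to a host of its cluster is at most $2(2T+12)+(12T+6)=16T+30$. ∎

*Proof of Theorem 4.* Fix a candidate radius $r$. A piece with one seed has diameter at most $4T$, and Line 6 uses at most $\kappa(P)$ clusters for it. For any other piece, Lemmas 6, 9 and 10 give at most $\lceil L(P)\rceil\le\kappa(P)$ clusters. By Lemma 5(a), the total is at most $\kappa(V)$.

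All these clusters are β-interpretable. In the metric $d$, every node is within $(16T+30)r=(384\ell+622)r$ of every host of its cluster. If a solution exists, then $OPT_\beta$ is a candidate radius at which $\kappa(V)\le k$, so the algorithm stops at some $r\le OPT_\beta$. If none exists, Line 10 never succeeds. There are at most $n^2$ candidate radii, and every step takes polynomial time. ∎

### 3.1 Strong interpretability, β = 1

When β = 1, no node is rich. Then `peel_remote` alone partitions $V$ into at most $\kappa(V)$ pure clusters of radius at most 2. This is the threshold algorithm of [11] applied to each value. It recovers the ratio 2 of [15] without enumerating the divisions of $k$.

## 4 Analytical Results

We next examine how the guarantee depends on each parameter.

### 4.1 Effect of varying $|F|$

**Theorem 11.** For every $\beta\in(0,1]$, the problem has a polynomial-time $(12|F|-8)$-approximation.

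*Proof.* For each candidate radius, treat the connected components of the threshold graph separately. In a component $X$, choose a maximal set of seeds at pairwise distance at least $6|F|-3$. Every node is within distance $6|F|-4$ of a seed.

If there is one seed, partition $X$ into the fewest clusters by Lemma 3(b). This uses at most $\kappa(X)$ clusters.

Otherwise, assign each node to a nearest seed and split each seed's nodes by value. This uses at most $|F|$ clusters per seed. For each seed, mark the nodes at distances $0,3,\dots,3(|F|-1)$ along a shortest path to another seed. All marked nodes are at pairwise distance at least 3, so a unit clustering separates them. Hence we again use at most $\kappa(X)$ clusters.

In both cases, the clusters have diameter at most $12|F|-8$. Return the result for the smallest radius that gives at most $k$ clusters. ∎

Together with Theorem 4, this gives the ratio $O(\min\{1/(1-\beta),|F|\})$.

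### 4.2 Effect of varying $k$

**Theorem 12.** For every $\beta\in(0,1]$ and $\varepsilon\in(0,1]$, given a feasible instance, one can find in polynomial time a β-interpretable partition into at most $(1+\varepsilon)k$ clusters with objective at most $(384\lceil1/(4\varepsilon)\rceil+622)\,OPT_\beta$.

*Proof.* Run Algorithm 1 with $\ell=\lceil1/(4\varepsilon)\rceil$, and accept up to $(1+\varepsilon)k$ clusters in Line 10. Replace `round_budgets` by $k_i=\lceil m_i\rceil$. By Lemma 8(a) and (b), these integers and the unchanged flows form a plan. Since $m_i\ge4\ell\ge1/\varepsilon$, we have $k_i\le(1+\varepsilon)m_i$. The proof of Theorem 4 now gives at most $(1+\varepsilon)\kappa(V)$ clusters, with the stated radius. ∎

### 4.3 Effect of varying β

With a single feature value the problem is ordinary k-center. So for every β, achieving a constant ratio below 2 is NP-hard [12]. We do not know whether the best ratio must grow as β approaches 1, but the loss against our relaxation must.

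**Proposition 13.** Let $q\ge4$ be even and $\beta=q/(q+1)$. There is a feasible instance that forms a single piece with $L(V)\le k$ at $r=1$, and yet has $OPT_\beta\ge(q-2)/8$.

*Proof.* Place a class of $q$ nodes at each of the positions $1,\dots,q$ of a line. Place one more class, of $q^2/2$ nodes, at each end position. There are $q+2$ values in all. Let $k=q+1$. The instance is feasible by Lemma 3(b). At $r=1$ every node is rich, $V$ is one piece, and the atoms are the classes.

For each class, take one pair $e$ with its value and with a center at its position. Set $x_e=1/2$ for the two small classes at the ends, and $x_e=1$ for all other classes. Each of these two small classes sends $q/2$ units of flow evenly to the large class at its position. With all other variables zero, this satisfies (1)–(4) and has value $q+1$.

In a solution with at most $q+1$ clusters, some value has no hosts. So at least $q$ nodes at one position are guests. If the objective is $\rho$, the hosts of their clusters lie within distance $2\rho$ of that position. If $4\rho+1<q/2$, this window does not contain both ends, so it holds at most $(4\rho+1)q+q^2/2<q^2$ nodes. Since $\lambda=1/q$, these nodes have room for fewer than $q$ guests, a contradiction. ∎

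## 5 Related Work

**Interpretable clustering** The closest work is [15], which defines the problem and proves the two bounds recalled in Section 1. Lawless and Günlük [14] study a related requirement, in which each group must reach a threshold share in a prescribed number of clusters. They address it with a variant of Lloyd's algorithm.

**Clustering with composition constraints** Fair clustering bounds the share of each value in every cluster [1, 3, 7]. Cheng et al. [6] treat k-means under general homogeneous linear constraints on cluster composition. Merging two clusters preserves a common system of such constraints. It does not preserve β-interpretability, where each cluster chooses its own majority value. Goyal and Jaiswal [9] obtain ratio 2 for constrained k-center whenever an optimal feasible assignment to given centers can be computed, but their running time is exponential in $k$.

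**Capacities and outliers** Several of our tools come from this literature. Solving a relaxation on each connected component and moving fractional openings along a tree are the basis of the capacitated k-center algorithms of Cygan, Hajiaghayi and Khuller [8] and An, Bhaskara and Svensson [2]. Trees of well-separated seeds appear in Khuller and Sussmann [13]. Choosing the heaviest balls first follows Charikar et al. [5]. Choosing leaders in order of fractional coverage follows Chakrabarty, Goyal and Krishnaswamy [4] and Harris et al. [10].

In capacitated k-center, capacities and demands are part of the input. Here both depend on the choice of hosts: clusters compete for hosts, and closing a cluster turns its hosts into guests. The two-type relaxation with its exact accounting (Lemmas 6 and 7) and the rounding through reserves (Lemmas 8 and 9) are what this paper adds.

## 6 Conclusion

For every fixed β, interpretable k-center clustering has a polynomial-time constant-factor approximation that respects both the threshold and the number of clusters. The same holds for every fixed number of feature values, uniformly in β. Our constants are large and have not been optimized, and we have not evaluated the algorithm empirically. It remains open whether one absolute constant is achievable with $k$ clusters when β tends to 1 and $|F|$ is unbounded.

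## References

[1] S. Ahmadian, A. Epasto, R. Kumar, M. Mahdian. Clustering without over-representation. KDD 2019.

[2] H.-C. An, A. Bhaskara, O. Svensson. Centrality of trees for capacitated k-center. arXiv:1304.2983.

[3] I. O. Bercea, M. Groß, S. Khuller, A. Kumar, C. Rösner, D. R. Schmidt, M. Schmidt. On the cost of essentially fair clusterings. APPROX 2019.

[4] D. Chakrabarty, P. Goyal, R. Krishnaswamy. The non-uniform k-center problem. ICALP 2016.

[5] M. Charikar, S. Khuller, D. M. Mount, G. Narasimhan. Algorithms for facility location problems with outliers. SODA 2001.

[6] K. Cheng, G. Mo, S. Song, H. Ding. A (3+ε)-approximation for fair k-means and a matching lower bound. arXiv:2609.07974.

[7] F. Chierichetti, R. Kumar, S. Lattanzi, S. Vassilvitskii. Fair clustering through fairlets. NeurIPS 2017.

[8] M. Cygan, M. Hajiaghayi, S. Khuller. LP rounding for k-centers with non-uniform hard capacities. FOCS 2012.

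[9] D. Goyal, R. Jaiswal. Tight FPT approximation for constrained k-center and k-supplier. arXiv:2110.14242.

[10] D. G. Harris, T. Pensyl, A. Srinivasan, K. Trinh. A lottery model for center-type problems with outliers. APPROX 2017.

[11] D. S. Hochbaum, D. B. Shmoys. A unified approach to approximation algorithms for bottleneck problems. J. ACM 33, 1986.

[12] W.-L. Hsu, G. L. Nemhauser. Easy and hard bottleneck location problems. Discrete Applied Mathematics 1, 1979.

[13] S. Khuller, Y. J. Sussmann. The capacitated k-center problem. SIAM J. Discrete Math. 13, 2000.

[14] C. Lawless, O. Günlük. Fair minimum representation clustering. arXiv:2302.03151.

[15] S. Saisubramanian, S. Galhotra, S. Zilberstein. Balancing the tradeoff between clustering value and interpretability. AIES 2020. arXiv:1912.07820.

[16] M. Sekanina. On an ordering of the set of vertices of a connected graph. Publ. Fac. Sci. Univ. Brno 412, 1960.

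## A Appendix

### A.1 Proof of Lemma 6

Take a unit clustering of $P$ with $\kappa(P)$ clusters. Let cluster $i$ have center $c_i$ and host set $H_i$ of value $f_i$. Put $e_i=(c_i,f_i)$, so that $H_i\subseteq S(e_i)$. Call cluster $i$ *crowded* if some $j\ne i$ has $f_j=f_i$ and $h(c_i,c_j)\le4$. Otherwise call it *isolated*.

Let $x_e$ count the isolated clusters with $e_i=e$, and let $y_e$ count the crowded ones. Set $z_v=1$ for the hosts of crowded clusters and $z_v=0$ elsewhere. The objective is $\kappa(P)$, and (1) holds. A host of a crowded cluster is within distance 5 of the centers of two crowded clusters of its value, so (2) holds.

For isolated $i$, put $A_i=A(e_i)$. Then $A_i\subseteq B(c_i,3)$ and $|A_i|\ge|H_i|$. If $A_i$ met $S(e_j)$ for some $j\ne i$, we would have $f_j=f_i$ and $h(c_i,c_j)\le4$, which is impossible. This has two consequences:

- The atoms $A_i$ are distinct, because each $A_j$ meets $S(e_j)$.
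- $A_i$ contains no host of another cluster, so $A_i\setminus H_i$ consists of guests.

In particular, $a_A+z_v\in\{0,1\}$ whenever $v\in A$.

Let $D$ be the set of nodes at which this sum is 0. It consists of the guests outside all the $A_i$, together with the sets $H_i\setminus A_i$ for isolated $i$. Define a map $\iota$ from $D$ to the guests as follows. It fixes each guest in $D$, and it maps $H_i\setminus A_i$ injectively into $A_i\setminus H_i$, which is at least as large. Then $\iota$ is injective, and $h(v,\iota(v))\le4$.

Let $R_j=A_j$ for isolated $j$, and $R_j=H_j$ for crowded $j$. If $\iota(v)$ is a guest of cluster $j$, let $v$ send one unit of flow, spread evenly over $R_j$. The distance traveled is at most $4+1+3=8$, and (3) holds.

The sets $R_j$ are disjoint, and $R_j$ receives at most $u(|H_j|)$ units. This is at most $u(|A_j|)$ if $j$ is isolated, and at most $\lambda|H_j|$ if $j$ is crowded. Hence (4) holds. ∎

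### A.2 Proof of Lemma 7

(a) The $x$-variables contribute $a_G$ to $\mu_G$. By (2) at the leader, the $y$-variables contribute at least $2z_G$. So $\mu_G\ge a_G+2z_G\ge t_G+z_G$.

(b) Let $v\in A\subseteq G$. The sum $a_A+z_v$ is at most $a_G+z_G$, and it is at most 1 by (3). So it is at most $t_G$, and $v$ sends at least $1-t_G$ units.

(c) Write $u_A=u(|A|)$ and $\zeta_A=\max_{v\in A}z_v$. Then $\zeta_A\le z_G$ and $a_A+\zeta_A\le1$. By (4), the flow received by $G$ is at most
$$J=\sum_{A\subseteq G}\big(a_Au_A+\zeta_A\lambda|A|\big).$$

If $a_G+z_G\le1$, then monotonicity of $u$ and the bound $\lambda|G|\le u(|G|)+1$ give
$$J\le a_Gu(|G|)+z_G\lambda|G|\le t_Gu(|G|)+z_G .$$

Otherwise $t_G=1$. Each term of $J$ satisfies
$$a_Au_A+\zeta_A\lambda|A|=(a_A+\zeta_A)u_A+\zeta_A(\lambda|A|-u_A)\le u_A+z_G(\lambda|A|-u_A).$$
The right side equals $(1-z_G)u_A+z_G\lambda|A|$. Summing, and using superadditivity and $z_G\le1$, we get
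$$J\le(1-z_G)u(|G|)+z_G\lambda|G|\le u(|G|)+z_G .\qquad∎$$

### A.3 Proof of Lemma 8

(a) Put $t=\sum_{G\subseteq Q_i}t_G$. By Lemma 7(a), $\mu_G-\delta_G\ge t_G$, so $m_i\ge t+\tau_i$. Let $\sigma$ be the remaining flow with both ends in $Q_i$.

By Lemmas 7(b) and 3(a), the nodes of $Q_i$ sent at least $|Q_i|-W_i(t)$ units before the deletion. The function $W_i$ has slope at least 1 until it reaches $|Q_i|$. Therefore
$$\sigma+\mathrm{out}_i\ \ge\ \max\{0,\ |Q_i|-W_i(t)-\tau_i\}\ \ge\ |Q_i|-W_i(t+\tau_i)\ \ge\ |Q_i|-W_i(m_i).$$
Lemma 3(a) also gives
$$\sigma+\mathrm{in}_i\le\sum_{G\subseteq Q_i}t_Gu(|G|)\le U_i(m_i).$$
Subtracting the first inequality from the second proves (a).

For the other parts, call a group *inner* if its leader is within distance $T-32=24\ell+5$ of $s_i$. Seeds are more than $2T$ apart, so any group whose leader is within distance $T$ of $s_i$ belongs to $Q_i$. In particular, the inner groups do. Call the other groups of $Q_i$ *outer*.

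If one group sends flow to another, their leaders are within distance $12+8+12=32$. Hence all flow received by an inner group, deleted or not, comes from $Q_i$. It follows that
$$\mathrm{in}_i\le\sum_{G\text{ outer}}t_Gu(|G|).\tag{6}$$
It also follows that $\tau_i\ge\sum_{G\text{ inner}}\delta_G$, and so
$$m_i\ge\sum_{G\text{ outer}}t_G+\sum_{G\text{ inner}}\mu_G.\tag{7}$$

Take a chain in $P$ from $s_i$ to another seed, with steps of length at most 2. For an integer $0\le b\le2T$, let $v_b$ be its first node at distance at least $b$ from $s_i$. Then $h(s_i,v_b)\in\{b,b+1\}$.

(b) Consider the $4\ell$ nodes $v_b$ with $b=0,4,\dots,16\ell-4$. They are at pairwise distance at least 3, so the balls $B(v_b,1)$ are disjoint. By (1), the variables $x_e,y_e$ with centers in these balls total at least $4\ell$. Each is charged to a group whose leader is within distance
$$(16\ell-3)+1+13\le24\ell+5$$
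of $s_i$. Thus $\sum_{G\text{ inner}}\mu_G\ge4\ell$. By (7), $0\le\sum_{G\text{ outer}}t_G\le m_i-4\ell$. Now (6) and Lemma 3(a) give (b).

(c) Consider the $2\ell$ nodes $v_b$ with $b=0,12,\dots,24\ell-12$. They are at pairwise distance at least 11. By Lemma 5(b), each has a pair $e=(c,f)$ with $h(v_b,c)\le3$ and $u(|S(e)|)\ge1$. The atom $A(e)$ then has $u(|A(e)|)\ge1$ and contains a node within distance 4 of $v_b$.

These $2\ell$ atoms are distinct, since $4+2+4<11$. Each lies in a group whose leader is within distance $(24\ell-11)+4+12=24\ell+5$ of $s_i$. By superadditivity, $\sum_{G\text{ inner}}u(|G|)\ge2\ell$. Using (6) and superadditivity again,
$$\mathrm{in}_i+2\ell\le\sum_{G\subseteq Q_i}u(|G|)\le U_i(\infty).\qquad∎$$

### A.4 Proof of Lemma 9

We record the movement of budget by weighted arcs. For $1\le i<g$:

- if $K_i<M_i$, draw an arc $i\to i+1$ of weight $M_i-K_i$;
- if $K_i>M_i$, draw an arc $i+1\to i$ of weight $K_i-M_i$.

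Let $\alpha_i$ and $\alpha_i'$ be the total weights entering and leaving $i$. Each weight is less than 1, so
$$k_i-m_i=\alpha_i-\alpha'_i,\qquad \alpha_i+\alpha_i'\le2.\tag{8}$$

Suppose there is a directed path from $j$ to $i\ne j$. Switch every $K$-value along it to its other allowed value. This raises $k_j$ by one, lowers $k_i$ by one, and changes no other cell. Since the $K$-values were chosen optimally,
$$\Phi_j(k_j+1)-\Phi_j(k_j)\le\Phi_i(k_i)-\Phi_i(k_i-1).$$
For $j=i$, the same inequality holds by concavity.

Define $\pi_i\ge0$ as the maximum of the left side over all $j$ from which $i$ is reachable, including $j=i$. Then $\pi_j\le\pi_i$ for every arc $j\to i$. Also, $\pi_i$ lies between the right and left slopes of $\Phi_i$ at $k_i$. By concavity,
$$\pi_i(k_i-m_i)\le\Phi_i(k_i)-\Phi_i(m_i).\tag{9}$$

For each arc $j\to i$, add $\pi_j$ times its weight to $\psi_{ji}$. This adds flow only between consecutive cells, so the distance condition of a plan holds. The flow into cell $i$ grows by at most $\pi_i\alpha_i$, and the flow out of it grows by exactly $\pi_i\alpha_i'$. By (8), their difference grows by at most $\pi_i(k_i-m_i)$. Together with (9) and Lemma 8(a), this proves the first inequality of (5).

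For the second inequality, let $\mathrm{in}_i$ denote the inflow before the addition. It suffices to show that $\mathrm{in}_i+\pi_i\alpha_i\le U_i(k_i)$. Let $\theta$ be the size of the $k_i$-th largest class of $Q_i$, or 0 if there is none. The left slope of $\Phi_i$ at $k_i$ is $\theta+u(\theta)$, so
$$\pi_i\le(1+\lambda)\theta=\frac{\lambda\theta}{1-\beta}\le\ell\,\big(u(\theta)+1\big).$$

*Case $u(\theta)=0$.* Here $U_i(k_i)=U_i(\infty)$ and $\pi_i\alpha_i\le2\ell$. Lemma 8(c) gives the claim.

*Case $u(\theta)\ge1$.* Here $\pi_i\le2\ell u(\theta)$. The slope of $U_i$ is at least $u(\theta)$ throughout $[0,k_i]$, and $0\le m_i-4\ell\le k_i$. So Lemma 8(b) and (8) give
$$U_i(k_i)\ge U_i(m_i-4\ell)+(k_i-m_i+4\ell)\,u(\theta)\ge\mathrm{in}_i+(4\ell-\alpha_i')\,u(\theta).$$
By (8), $2\ell\alpha_i+\alpha'_i\le4\ell$. The last term is therefore at least $2\ell\alpha_iu(\theta)\ge\pi_i\alpha_i$, as required. ∎
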